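# How Much Cross-Sectional Correlation Can Break-Date Deconvolution Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carrasco and Peltier (2024) estimate the density of the change-points of $n$ independent series by deconvolving the least-squares break dates. For a density with two derivatives, their mean integrated squared error (MISE) is of order $n^{-1/2}$. This paper determines how far independence can be relaxed in the Brownian limit model behind that rate, with a known and common break size. Suppose that the shocks have a common pairwise correlation $0\le\rho\le n^{-1/2}$. Among all estimators that use only the least-squares dates, the minimax MISE over a Sobolev ball of order two is then of order $n^{-1/2}+\rho^{4/7}$. Such estimators can therefore guarantee the rate $n^{-1/2}$ for all correlations in $[0,\rho]$ if and only if $\rho=O(n^{-7/8})$. At $\rho=n^{-1/2}$ their best rate is $n^{-2/7}$, although classical measurement errors with the same joint law would leave $n^{-1/2}$ intact. We also find the constant in the additional variance term of the deconvolution kernel estimator. For fixed $\rho\in(0,1)$, its variance diverges as the bandwidth shrinks, with an explicit exponent.

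JEL: C13, C14, C23. Key words: cross-sectional dependence, deconvolution, minimax lower bound, panel, structural break.

## 1 Introduction

Series that react to the same event usually share other shocks as well. When their breaks are dated one series at a time, a common shock can pull many estimates toward the same day. The resulting cluster looks like a peak in the distribution of reaction times.

Carrasco and Peltier (2024), henceforth CP, estimate that distribution in two steps. They date each break by least squares, and then remove the dating error with a deconvolution kernel. When the error follows its limit law exactly and the series are independent, the MISE is of order $n^{-1/2}$. Citing Masry (1991), they suggest that moderate dependence would not change this rate. The issue matters in practice, since their application is to portfolio returns.

This paper finds the exact amount of correlation that the approach can absorb, and the cost of exceeding it. We work in the limit model of CP's Theorem 1, with a common known break size, and allow the underlying Brownian motions to be correlated. There are three contributions.

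First, we compute in closed form how the law of a least-squares date responds to a small disturbance of the criterion. An average correlation $\bar\rho$ turns out to add a term of order $\bar\rho/h^3$ to the variance of the estimator with bandwidth $h$. We give its constant.

Second, we show that no other use of the dates removes this term. This is the main result. For Sobolev smoothness $s>1/2$ and equicorrelation $0\le\rho\le n^{-1/2}$, the minimax MISE based on the dates is of order
$$n^{-2s/(2s+4)}+\rho^{2s/(2s+3)}.$$
The lower bound covers nonlinear estimators and allows $\rho$ to be known. The range $\rho\le n^{-1/2}$ contains every nonnegative average correlation that is possible when the squared off-diagonal correlations sum to at most $n$.

Third, for fixed $\rho\in(0,1)$, two estimated dates lie within $\epsilon$ of each other with probability of order $\epsilon^\gamma$, where $\gamma=\pi/\arccos(-\rho)-1<1$. The variance of the kernel estimator then contains a term of order $h^{\gamma-4}$, however large $n$ is.

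Two literatures are related to these results. The first concerns deconvolution. The kernel estimator is that of Stefanski and Carroll (1990), and the rate for $\rho=0$ is the classical one of Fan (1991, 1993). Masry (1991) and Kulik (2008) study the estimator for mixing and long-memory observations. Benhaddou et al. (2014) obtain minimax rates for a convolved signal in long-memory noise. In these works the noise process is independent of the signal. Break dates violate that condition: each dating error is independent of the true dates, but the vector of errors is not.

The second literature concerns breaks in dependent series. Oka and Perron (2018) allow nearby breaks in a fixed number of equations, and Bhattacharjee, Banerjee and Michailidis (2019) date a common break in a dependent panel. Cator (2012) uses cone points to show that imperfectly correlated Brownian motions never share a local maximum. Our third result is a quantitative use of the same geometry. We know of no earlier minimax bound for a change-point density under cross-sectional dependence.

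Section 2 sets out the model and Section 3 the response formula. Section 4 treats the kernel estimator, Section 5 the minimax rate, and Section 6 fixed correlation. Section 7 concludes, and Section 8 contains the proofs.

## 2 Model and overview

Consider the mean shift $y_{jt}=\delta 1\{t>k_j\}+\varepsilon_{jt}$. The errors are jointly Gaussian with variance $\sigma^2$, independent over time, and have correlations $\rho_{ij}$ across series. With known levels, least squares maximizes $\sigma^{-2}\sum_{t\le m}(\delta^2/2-\delta y_{jt})$ over $m$. Measure time in units of $\omega=\sigma^2/\delta^2$. Up to an additive constant, this criterion is the following process $X_j$, sampled on a grid of mesh $1/\omega$:
$$X_j(t)=W_j(t)-\tfrac12|t-k_j|,\qquad \hat k_j=\arg\max_{t\in\mathbb R}X_j(t). \tag{1}$$
For a single regression with estimated coefficients and a shrinking break, Bai (1997) obtains the same process as a limit. All our results concern model (1), and only $\hat k_1,\dots,\hat k_n$ are observed.

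**A1.** The $k_j$ are i.i.d. with density $f$ and are independent of $(W_1,\dots,W_n)$.

**A2.** $(W_1,\dots,W_n)$ is a two-sided $n$-dimensional Brownian motion with unit variances and correlations $\rho_{ij}$.

Some results use the equicorrelated case of A2.

**A3.** $W_j=\sqrt\rho\,B+\sqrt{1-\rho}\,V_j$, where $B,V_1,\dots,V_n$ are independent two-sided standard Brownian motions.

The error $\xi_j=\hat k_j-k_j$ has the density $f_\xi$ of Picard (1985) and Yao (1987), which has exponential tails. Because Brownian increments are stationary, $\xi_j$ is independent of $(k_1,\dots,k_n)$. Thus $\hat k_j$ has density $p=f*f_\xi$, whatever the correlations.

Write $\varphi_g(u)=\int e^{iux}g(x)dx$, $\varphi_\xi=\varphi_{f_\xi}$, and $\|\cdot\|$ for the $L^2(\mathbb R)$ norm. Throughout, $s>1/2$ and $A>0$ are fixed, and
$$\mathcal F=\Big\{f\text{ density}:\int(1+u^2)^s|\varphi_f(u)|^2du\le A\Big\}.$$
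The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$.

## 3 Response of a break date to a shock

We drop the index $j$, take $k=0$, and write $I(a)=\int a\,dW$. By the Cameron–Martin formula, $E[e^{iu\xi}I(a)]$ is the first-order change in $\varphi_\xi(u)$ when a small multiple of $a$ is added to the drift of $X$. Using the principal square root, define
$$\beta(u)=\tfrac12+\sqrt{\tfrac14-2iu},\qquad \ell(u)=\frac1{\beta(u)(1+\beta(u))}.$$
The characteristic function computed in CP's Lemma 1 can be written
$$\varphi_\xi(u)=2\operatorname{Re}\ell(u)=\frac{\operatorname{Re}\beta(u)}{|\beta(u)-iu|^2}. \tag{2}$$
It is positive and equivalent to $|u|^{-3/2}$ at infinity.

**Lemma 1.** For each $u$ there is a function $m_u$, with $|m_u(t)|\le2P(\xi>|t|)$, such that $E[e^{iu\xi}I(a)]=\int a\,m_u$ for all $a\in L^2$. For $v\ne0$, its transform $M(u,v)=\int e^{-ivt}m_u(t)dt$ is
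$$M(u,v)=\frac{2i}{v}\operatorname{Re}\Big[\{\beta(u)+\beta(-v)-1\}\,\ell(u-v)-\frac1{\beta(u)+\beta(v)}\Big]. \tag{3}$$

Since $\beta(u)=(1-i)\sqrt u+\frac12+O(u^{-1/2})$ as $u\to+\infty$, we obtain
$$\sqrt u\,M(u,u-w)\to2i\,\varphi_\xi(w),\quad\text{uniformly for bounded }w. \tag{4}$$
A ripple of frequency $u$ in $f$ therefore reaches the law of the dates with weight $u^{-3/2}$. A ripple in the shocks reaches it with weight of order $u^{-1/2}$. Deconvolution restores the first and multiplies the second by $u$.

## 4 The deconvolution kernel estimator

The estimator used by CP is
$$\hat f_h(x)=\frac1{2\pi}\int e^{-iux}\frac{\varphi_K(hu)}{\varphi_\xi(u)}\,\frac1n\sum_{j=1}^ne^{iu\hat k_j}\,du .$$

**B.** $\varphi_K$ is real, even, bounded and supported in $[-1,1]$, and $|1-\varphi_K(x)|\le C|x|^s$.

The sinc kernel satisfies B for every $s$. The kernel with $\varphi_K(x)=(1-x^2)^3_+$, used by CP, satisfies it for $s\le2$. Put
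$$c_m=\int_0^1x^m\varphi_K(x)^2dx,\qquad \bar\rho=\frac1{n^2}\sum_{i\ne j}\rho_{ij},\qquad \bar\rho_2=\frac1{n^2}\sum_{i\ne j}\rho_{ij}^2 .$$

**Theorem 1.** Assume A1, A2 and B, and let $f\in\mathcal F$. As $h\to0$,
$$\int\operatorname{Var}\hat f_h(x)\,dx=\frac{c_3+o(1)}{\pi nh^4}+\frac{\{4c_2\|p\|^2+o(1)\}\,\bar\rho}{\pi h^3}+R_h. \tag{5}$$
The $o(1)$ terms do not depend on $n$ or on the correlations. The remainder satisfies $|R_h|\le C\bar\rho_2h^{-4}$, and $R_h\ge0$ if all $\rho_{ij}\ge0$. Moreover, for $h\le1$,
$$\sup_{f\in\mathcal F}E\|\hat f_h-f\|^2\le C\Big(h^{2s}+\frac1{nh^4}+\frac{|\bar\rho|}{h^3}+\frac{\bar\rho_2}{h^4}\Big), \tag{6}$$
where $C$ depends only on $s$, $A$ and $K$.

**Remarks.**

- The first term of (5) is CP's variance. The ratio of the second term to the first is of order $\bar\rho\,nh\|p\|^2$. This is the average correlation times the typical number of dates in a window of width $h$.
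- For $s=2$, the rate $n^{-1/2}$ is preserved if $|\bar\rho|=O(n^{-7/8})$ and $\bar\rho_2=O(n^{-1})$. This permits nonsummable correlations, for example $|\rho_{ij}|\le C|i-j|^{-7/8}$.

## 5 Minimax rate of convergence

Under A1 and A3, define
$$\mathcal R_n(\rho)=\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\|^2,\qquad r_n(\rho)=n^{-2s/(2s+4)}+\rho^{2s/(2s+3)}.$$
The infimum is over all estimators based on $\hat k_1,\dots,\hat k_n$. They may depend on $\rho$.

**Theorem 2.** Assume A1 and A3. There are constants $c,C,n_0$, depending only on $s$ and $A$, such that the following hold for $n\ge n_0$.

(i) For every $\rho\in[0,1]$, $\mathcal R_n(\rho)\le Cr_n(\rho)$.

(ii) For $0\le\rho\le n^{-1/(2s+4)}$,
$$\mathcal R_n(\rho)\ge c\Big\{n^{-2s/(2s+4)}+\Big(\frac{\rho}{1+n\rho^2}\Big)^{2s/(2s+3)}\Big\}. \tag{7}$$

In particular, $\mathcal R_n(\rho)\asymp r_n(\rho)$ uniformly for $0\le\rho\le n^{-1/2}$.

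**Corollary 1.** Assume A1, and consider estimators based on the dates.

(a) Under A3, the rate $n^{-2s/(2s+4)}$ is attainable uniformly over $f\in\mathcal F$ and $\rho\in[0,\rho_n]$ if and only if $\rho_n=O(n^{-(2s+3)/(2s+4)})$.

(b) Under A2, take the supremum over $f\in\mathcal F$ and over all correlation matrices with $\bar\rho_2\le1/n$ and $|\bar\rho|\le\rho$, where $\rho\le n^{-1/2}$. The resulting minimax MISE is of order $r_n(\rho)$.

The restriction on $\rho$ in (b) loses nothing, because $\bar\rho^2\le\bar\rho_2$.

**Remarks.**

- For $s=2$, (7) rules out the rate $n^{-1/2}$ whenever $n^{-7/8}\ll\rho\ll n^{-1/8}$, even if $\rho$ is known.
- Correlation among the errors $\xi_j$ does not by itself explain the loss. Let $(\xi_j^*)$ be a copy of the whole vector $(\xi_j)$ that is independent of $(k_j)$, and apply $\hat f_h$ to the data $k_j+\xi_j^*$. The covariance of two summands at frequency $u$ is then $|\varphi_f(u)|^2\operatorname{Cov}(e^{iu\xi_1},e^{iu\xi_2})$. This is at most $\rho|\varphi_f(u)|^2$, by the argument giving (10) below. For $s=2$ the added variance is $O(\rho)$. At $\rho=n^{-1/2}$ these artificial data give the rate $n^{-1/2}$, whereas the actual dates give at best $n^{-2/7}$.

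The idea of the lower bound is to construct, from Lemma 1, a perturbation of $f$ whose first-order effect on the marginal law of a date equals that of a shift of $B$. The difficulty is that the sample reveals the law of a date *given* $B$, and there the two effects need not agree. We bound the discrepancy by using the fact that the paths with a maximum at a given point form a convex set.

## 6 Fixed correlation

**Theorem 3.** Assume A1, A3 and B, with $f\in\mathcal F$ and $\rho\in(0,1)$ fixed. Let $\gamma=\pi/\arccos(-\rho)-1\in(0,1)$. For $0<\epsilon\le1$,
$$P(|\hat k_1-\hat k_2|\le\epsilon)\asymp\epsilon^\gamma . \tag{8}$$
For all $n\ge2$ and all sufficiently small $h$,
$$\int\operatorname{Var}\hat f_h(x)\,dx\asymp\frac1{nh^4}+h^{\gamma-4}.$$
The constants may depend on $f$, $\rho$ and $K$.

For example, $\rho=1/2$ gives $\gamma=1/2$. With CP's bandwidth $h\asymp n^{-1/8}$, the MISE then grows like $n^{7/16}$.

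## 7 Conclusion

In the limit model, and for two derivatives, deconvolution of least-squares dates keeps its rate up to an equicorrelation of order $n^{-7/8}$. No estimator based on these dates can extend that guarantee. Between $n^{-7/8}$ and $n^{-1/2}$, the kernel estimator remains rate-optimal provided its bandwidth is increased to order $\rho^{1/7}$.

Our bounds do not match when $\rho\gg n^{-1/2}$. In particular, we do not decide whether a nonlinear function of the dates can be consistent for fixed $\rho$. The lower bound also does not apply to procedures that use the raw series, whose pairwise differences are free of $B$. Within the range we cover, a better rate has to come from information beyond the least-squares dates.

## 8 Proofs

We repeatedly use the following elementary facts:

- $\beta(u)^2-\beta(u)=-2iu$ and $\beta(-u)=\overline{\beta(u)}$;
- $\operatorname{Re}\beta\ge1$ and $\operatorname{Re}\beta(u)\asymp|\beta(u)|\asymp(1+|u|)^{1/2}$;
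- $\beta'$ and $\beta''$ are bounded.

**Proof of Lemma 1.** Consider Brownian motion with drift $-1/2$, started at zero. Its passage times $(\sigma_z)_{z\ge0}$ form a subordinator killed at rate one, with $E[e^{iu\sigma_z};\sigma_z<\infty]=e^{-\beta(u)z}$. The Lévy measure $\Pi$ therefore satisfies $\int(1-e^{iur})\Pi(dr)=\beta(u)-1$. The overall maximum is the killing level, so
$$E[e^{iu\,\mathrm{argmax}};\ \max\in dz]=e^{-\beta(u)z}dz.$$

For $t\ge0$, let $\bar X_t$ be the maximum of $X$ on $(-\infty,t]$, let $\tau_t$ be its last location, and let $Y_t=\bar X_t-X(t)$. Then $E[e^{iu\tau_0};Y_0\in dy]=e^{-\beta(-u)y}dy$. Given the path up to time $t$, the event $\xi>t$ has probability $e^{-Y_t}$, and $e^{iu\xi}$ has conditional mean
$$N_t=e^{iu\tau_t}(1-e^{-Y_t})+e^{iut-\beta(u)Y_t}/\beta(u).$$
Taking expectations at $t=0$ gives (2).

On each excursion of $Y$ away from zero, $\tau_t$ is constant and $dY=dt/2-dW$. These excursions cover almost every $t$. The integrand in the martingale representation of $N$ is therefore
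$$H_t=e^{iut-\beta(u)Y_t}-e^{iu\tau_t-Y_t}.$$
Hence $m_u(t)=EH_t$ for $t>0$, and $|m_u(t)|\le2Ee^{-Y_t}=2P(\xi>t)$. Time reversal gives $m_u(-t)=-\overline{m_u(t)}$. With $w=u-v$, it follows that
$$ivM(u,v)=2\operatorname{Re}(ivR_1-ivR_2),$$
where
$$R_1=E\int_0^\infty e^{iwt-\beta(u)Y_t}dt,\qquad R_2=E\int_0^\infty1\{\xi>t\}e^{iu\tau_t-ivt}dt .$$

Changing variables from time to level gives
$$E\int_0^\infty e^{iwt}d\bar X_t=E\int_{Y_0}^\infty e^{-\beta(w)z}dz=\ell(w).$$
Apply Itô's formula to $e^{iwt-\beta(u)Y_t}$. Its drift coefficient is $iw+\{\beta(u)^2-\beta(u)\}/2=-iv$, so
$$ivR_1=\frac1{1+\beta(u)}-\beta(u)\ell(w).$$

For $R_2$, split $\{t:0<t<\xi\}$ into the finite excursion intervals of $Y$. The initial interval contributes
$$\int_0^\infty e^{-\beta(-u)y}\big(e^{-y}-e^{-\beta(-v)y}\big)dy$$
to $ivR_2$. A later interval $(t,t+r)$ contributes $e^{iwt}(1-e^{-ivr})$ before taking expectations. The compensation formula gives
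$$ivR_2=\frac1{1+\beta(-u)}-\frac1{\beta(-u)+\beta(-v)}+\ell(w)\{\beta(-v)-1\}.$$
Subtracting and taking real parts proves (3). ∎

We record a consequence of (3). The operator $\partial_u+\partial_v$ annihilates $\ell(u-v)$, and $|\ell(w)|\le C/(1+|w|)$. Thus, for $U\ge1$, $U\le|v|\le3U$ and $|u|\le6U$,
$$|(\partial_u+\partial_v)^jM(u,v)|\le\frac{CU^{-1/2}}{1+|u-v|},\qquad j=0,1,2. \tag{9}$$

**Proof of Theorem 1.**

*Bias.* The Fourier transform of $E\hat f_h$ is $\varphi_K(hu)\varphi_f(u)$. By B, the integrated squared bias is at most $Ch^{2s}$.

*Variance.* Let $\lambda_m(u)$ be the squared norm of the $m$-th Wiener chaos component of $E[e^{iu\hat k}\mid W]$. Then $\sum_{m\ge1}\lambda_m(u)\le1$. Since the $k_j$ are independent, Mehler's formula gives, for $i\ne j$,
$$\operatorname{Cov}(e^{iu\hat k_i},e^{iu\hat k_j})=\sum_{m\ge1}\rho_{ij}^m\lambda_m(u). \tag{10}$$
By Parseval's identity,
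$$\int\operatorname{Var}\hat f_h=\frac1{2\pi}\int\frac{\varphi_K(hu)^2}{\varphi_\xi(u)^2}\Big\{\frac{1-|\varphi_p(u)|^2}n+\frac1{n^2}\sum_{i\ne j}\sum_{m\ge1}\rho_{ij}^m\lambda_m(u)\Big\}du. \tag{11}$$
The first term in braces gives the first term of (5). The terms with $m\ge2$ define $R_h$, which has the stated properties.

It remains to study $\lambda_1$. Write $E_k$ for expectation given the true date $k$. By translation and Lemma 1,
$$E_k[e^{iu\hat k}I(a)]=e^{iuk}\int a(t)m_u(t-k)dt. \tag{12}$$
The first chaos kernel is therefore the convolution of $f(k)e^{iuk}$ with $m_u$, and
$$\lambda_1(u)=\frac1{2\pi}\int|\varphi_f(w)|^2|M(u,u-w)|^2dw .$$

Let $u\ge2$. Since $M$ is bounded, the region $|w|>u/2$ contributes $O(u^{-2s})=o(1/u)$, uniformly on $\mathcal F$. On $|w|\le u/2$, (9) gives $u|M|^2\le C$. As $\lambda_1$ is even and at most one, $\lambda_1(u)\le C/(1+|u|)$ for all $u$. This proves (6).

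Finally, (4) and dominated convergence give
$$|u|\lambda_1(u)\to\frac4{2\pi}\int|\varphi_f|^2\varphi_\xi^2=4\|p\|^2.$$
Substitution in (11) gives the second term of (5). ∎

The proof of Theorem 2 needs two lemmas. The first bounds what $B$ reveals once the estimated date is known. Its proof reveals a Gaussian observation gradually and controls the conditional covariance along the way. This device comes from stochastic localization (Eldan, 2013); see Klartag and Ordentlich (2025) for related contraction inequalities. Here the conditional law is a mixture over $k$, and the bound must hold for rapidly oscillating $g$.

**Lemma 2.** Consider one series under A1 and A3, with $\rho\le1/2$. Let $g$ be continuous, with $g/f$ bounded, and let $G(x)=\int_{-\infty}^xg$. Suppose that
$$C_0^{-1}\le(1+x^2)f(x)\le C_0,\qquad |G|\le C_0f,\qquad \|a\|\le C_0 .$$
Then $S=g(k)/f(k)-I(a)$ satisfies
$$E\big(E[S\mid\hat k,B]\big)^2\le E\big(E[S\mid\hat k]\big)^2+C\rho ,$$
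where $C$ depends only on $C_0$. In particular, $C$ does not depend on the bound for $g/f$.

**Proof of Lemma 2.** Fix a finite time grid. Let $\mathbf w$ and $\mathbf b$ be the increments of $W$ and $B$ over its cells, each divided by the square root of the cell length. Put $\mathcal G=\sigma(\hat k,\mathbf b)$ and $\kappa=\rho/(1-\rho)\le1$. We can write $\mathbf b=\sqrt\rho\,\mathbf w+\sqrt{1-\rho}\,\zeta$, with $\zeta$ standard normal and independent of $(k,W)$.

*Step 1. For every unit vector $e$,*
$$\operatorname{Var}(e'\mathbf w\mid\mathcal G)\le1+9E\big[|\xi|\,\big|\,\mathcal G\big]. \tag{13}$$

Take $D$ so large that $(-D,D)$ contains the grid, and consider $k,k',x\in(-D,D)$. Add these three points and $\pm D$ to the grid. Let $\mathbf z$ be the standardized increments of $X$ on the refined grid, and let $\mu_k$ be their mean when the true date is $k$. Then $|\mu_k-\mu_{k'}|^2=|k-k'|$. Also $\mathbf w=Q(\mathbf z-\mu_k)$, for a matrix $Q$ with orthonormal rows.

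Condition a driftless Brownian motion on $[-D,D]$ to have its maximum at $x$. Its descents on the two sides of $x$ are then independent Brownian meanders (Denisov, 1984). Multiply their finite-dimensional densities by the Girsanov factor, and by the probability that the maximum is not exceeded outside $[-D,D]$. This shows that the density of $\mathbf z$, given $k$ and $\hat k=x$, is proportional to
$$\exp(-|\mathbf z-\mu_k|^2/2)\,\Lambda_x(\mathbf z).$$
To describe $\Lambda_x$, write $y_i=X(x)-X(t_i)$ for the grid points $t_i\ne x$. These are linear in $\mathbf z$. The function $\Lambda_x$ vanishes unless all $y_i>0$, and is otherwise the product of:

- $y_i$, for the two neighbors of $x$;
- $1-\exp\{-2y_iy_{i+1}/(t_{i+1}-t_i)\}$, for each cell not adjacent to $x$;
- $1-e^{-y_i}$, for the two endpoints $\pm D$.

Each factor is log-concave. For the second type, $\sqrt{yy'}$ is concave and $r\mapsto\log(1-e^{-r^2})$ is increasing and concave. Moreover, $\Lambda_x$ is the same for $k$ and $k'$.

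Conditioning also on $\mathbf b$ multiplies the density by
$$\exp\big\{-|\mathbf b-\sqrt\rho\,Q(\mathbf z-\mu_k)|^2/(2-2\rho)\big\}.$$
The resulting laws for $k$ and $k'$ belong to one exponential family in $\mathbf z$, with natural parameters $\mu_k+\kappa Q'Q\mu_k$ and $\mu_{k'}+\kappa Q'Q\mu_{k'}$. Every member of this family is a standard Gaussian density times a log-concave function. By Brascamp and Lieb (1976), its covariance matrix is at most the identity. Its mean is therefore 1-Lipschitz in the natural parameter.

Consequently $\operatorname{Var}(e'\mathbf w\mid k,\mathcal G)\le1$, and the conditional means of $\mathbf w$ at $k$ and $k'$ differ by at most
$$(2+\kappa)|\mu_k-\mu_{k'}|\le3|k-k'|^{1/2}.$$
Letting $D\to\infty$ along the integers gives these bounds for almost all values of the conditioning variables. Now take $k,k'$ conditionally i.i.d. given $\mathcal G$. The variance of the conditional mean is at most $\frac92E[|k-k'|\mid\mathcal G]\le9E[|\xi|\mid\mathcal G]$. This proves (13).

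*Step 2. The oscillations of $g$ average out.*

Let $\mathcal H\supset\mathcal G$ be generated by $B$, all increments of $X$, and $\lfloor k\rfloor$. On $\{\lfloor k\rfloor=i\}$, the conditional density of $k$ given $\mathcal H$ is proportional to $fL$ on $[i,i+1]$, where
$$L(t)=\exp\Big\{\frac{X(t)-X(i)-\sqrt\rho\,(B(t)-B(i))}{1-\rho}\Big\}.$$
On this event define
$$\Gamma=\sup_{i\le t\le i+1}\Big|\int_t^{i+1}gL\Big|\Big/\int_i^{i+1}fL .$$

Under the law $P_i$ with true date $i$, $L$ is an exponential martingale with $L(i)=1$ and $d\langle L\rangle_t\le2L(t)^2dt$. Thus $\sup L$ and $1/\inf L$ have moments of every order, bounded uniformly in $i$ and $\rho$. Integration by parts gives
$$\int_t^{i+1}gL=[GL]_t^{i+1}-\int_t^{i+1}G\,dL.$$
On this interval, $|G|\le Cf(i)$ and $f\ge cf(i)$. The Burkholder–Davis–Gundy and Hölder inequalities yield $E_i\Gamma^8\le C$.

On the increments of $(X,B)$, the law given $\lfloor k\rfloor=i$ has density $\int_i^{i+1}fL/\int_i^{i+1}f\le\sup L$ with respect to $P_i$. By Cauchy–Schwarz, $E\Gamma^4\le C$.

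*Step 3. Uniformly in the grid and in $\rho\le1/2$,*
$$E|\operatorname{Cov}(S,\mathbf w\mid\mathcal G)|^2\le C. \tag{14}$$

Let $S_0=g(k)/f(k)$ and $\bar S_0=E[S_0\mid\mathcal H]$. By the definition of $\Gamma$,
$$|\bar S_0|\le\Gamma,\qquad \big|E[(S_0-\bar S_0)1\{k>t\}\mid\mathcal H]\big|\le2\Gamma .$$
For a unit vector $e$, we have $e'\mathbf w=\int e(t)dW(t)$ for a step function $e(t)$ of unit $L^2$ norm. Since $dW=dX-(1\{k>t\}-\frac12)dt$, this is an $\mathcal H$-measurable variable minus $\int_{\lfloor k\rfloor}^{\lfloor k\rfloor+1}e(t)1\{k>t\}dt$. Hence
$$\big|E[(S_0-\bar S_0)\mathbf w\mid\mathcal H]\big|\le2\Gamma.$$
For the remaining part of $S$, (13) gives
$$|\operatorname{Cov}(\bar S_0-I(a),\mathbf w\mid\mathcal G)|^2\le E\big[(\Gamma+|I(a)|)^2\mid\mathcal G\big]\,\big(1+9E[|\xi|\mid\mathcal G]\big).$$
Taking expectations and applying Cauchy–Schwarz proves (14).

*Step 4. Conclusion.*

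Let $\mathbf y_r=r\mathbf w+\mathbf Z_r$, where $\mathbf Z$ is an independent standard Brownian motion of the same dimension as $\mathbf w$. Let $\mathcal G_r$ be generated by $\hat k$ and the path of $\mathbf y$ up to time $r$. The filtering equation for a static signal (Fujisaki, Kallianpur and Kunita, 1972) states that
$$dE[S\mid\mathcal G_r]=\operatorname{Cov}(S,\mathbf w\mid\mathcal G_r)'\,d\mathbf N_r,$$
where the innovation $\mathbf N$ is a standard Brownian motion.

The conditional law of $(k,W)$ given $\mathcal G_r$ depends only on $(\hat k,\mathbf y_r)$. Furthermore, $(k,W,\mathbf y_r/\sqrt{r+r^2})$ has the law of $(k,W,\mathbf b)$ at correlation $r/(1+r)$. Thus (14) applies for each $r\in(0,\kappa]$, and the Itô isometry gives
$$E\big(E[S\mid\hat k,\mathbf b]\big)^2\le E\big(E[S\mid\hat k]\big)^2+C\kappa .$$
Let the grids increase to a dense subset of $\mathbb R$. Martingale convergence and $\kappa\le2\rho$ finish the proof. ∎

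The second lemma pairs perturbations of $f$ with shocks. For $\phi\in L^1$ and $a\in L^2$, define the finite signed measure
$$\mathcal L(\phi,a)(dx)=\int\phi(k)E_k[I(a);\hat k\in dx]\,dk .$$
If $a$ is a Schwartz function, (12) shows that its Fourier transform is
$$u\mapsto\frac1{2\pi}\int\varphi_\phi(w)\,\varphi_a(u-w)\,M(u,u-w)\,dw. \tag{15}$$
We identify the measure with its density when it has one.

We also need a base density. Average the Fejér density $2\sin^2(x/2)/(\pi x^2)$ with its translate by $\pi$, and dilate the result by a large fixed factor. This gives a density $f_0\asymp(1+x^2)^{-1}$ such that $\varphi_{f_0}$ is supported in $[-1,1]$ and $\int(1+u^2)^s|\varphi_{f_0}|^2\le A/2$.

**Lemma 3.** For all large $U$ and $d=\lfloor U/5\rfloor$, there are real Schwartz functions $a_l,g_l$, $l=1,\dots,d$, with the following properties. The constants do not depend on $U$, $l$ or $m$.

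(a) The $\varphi_{g_l}$ have disjoint supports contained in $\{U\le|u|\le3U\}$. Also $\|a_l\|\le C$ and $\|g_l\|\asymp U$.

(b) $|g_l|\le CUf_0$ and $|\int_{-\infty}^xg_l|\le Cf_0(x)$.

(c) $g_l*f_\xi=\mathcal L(f_0,a_l)$.

(d) $|\mathcal L(f_0,a_l)|+|\mathcal L(g_m,a_l)|\le CU^{-1/2}f_0$ for all $l,m$.

**Proof of Lemma 3.** Fix a smooth, even, nonzero function $\chi\ge0$ supported in $[-1,1]$. Put $v_l=U+5l$ and
$$\varphi_{a_l}(v)=\chi(v-v_l)+\chi(v+v_l).$$
Define $\varphi_{g_l}$ as (15), evaluated at $(f_0,a_l)$, divided by $\varphi_\xi$. This gives (c). The function $\varphi_{g_l}$ is smooth, Hermitian and supported within distance 2 of $\pm v_l$.

We use the following consequence of Fourier inversion. If $\varphi_\psi$ is smooth, has compact support of measure at most $C$, and satisfies $|\varphi_\psi|+|\varphi_\psi''|\le b$, then $|\psi|\le C'bf_0$.

By (9) and (15), the transform of $\mathcal L(f_0,a_l)$ and its first two derivatives are $O(U^{-1/2})$. By (2), $1/\varphi_\xi$ and its first two derivatives are $O(U^{3/2})$ on the support. Hence $\varphi_{g_l}$ and its first two derivatives are $O(U)$. For $i\varphi_{g_l}(u)/u$, the transform of the primitive, they are $O(1)$. This proves (b), the first part of (d), and $\|g_l\|\le CU$.

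For $\mathcal L(g_m,a_l)$, the integral (15) involves only $|w|\ge U$. There, (9) bounds $M$ and its relevant derivatives by $CU^{-3/2}$. The transform and its first two derivatives are therefore $O(U^{-1/2})$, and are supported in four intervals of length 6. This completes (d).

Finally, let $p_0=f_0*f_\xi$. By (4), as $U\to\infty$,
$$\varphi_{g_l}(v_l+y)/v_l\to\frac i\pi(\chi*\varphi_{p_0})(y),$$
uniformly in $l$ and $|y|\le2$. The limit is not identically zero, since its integral is $2i\,p_0(0)\int\chi$. Thus $\|g_l\|\ge cU$. ∎

**Proof of Theorem 2.**

*Upper bound.* Apply (6) with the sinc kernel and $h=\max\{n^{-1/(2s+4)},\rho^{1/(2s+3)}\}$. Since $\rho\le h$, every term is $O(h^{2s})$.

*Prior.* For the lower bound, take $n$ large enough that $\rho\le1/2$. Let $U$ be large, and let $\eta=c_0U^{-s-3/2}$ with $c_0\le1$ small. Draw $\theta_1,\dots,\theta_d$ independently from
$$q(t)=\eta^{-1}\cos^2\{\pi t/(2\eta)\},\qquad |t|\le\eta.$$
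This density has Fisher information $\pi^2/\eta^2$. Set $f_\theta=f_0+\sum_l\theta_lg_l$.

By Lemma 3, $\int g_l=0$ and $|f_\theta-f_0|\le CU^{1/2-s}f_0\le f_0/2$. The Fourier supports are disjoint, so
$$\int(1+u^2)^s|\varphi_{f_\theta}|^2\le A/2+Cd\eta^2U^{2s+2}\le A .$$
Hence $f_\theta\in\mathcal F$. Also $p_\theta=f_\theta*f_\xi\ge cf_0$.

Given an estimator $\tilde f$, let $\tilde\theta_l$ be $\langle\tilde f-f_0,g_l\rangle/\|g_l\|^2$, truncated to $[-\eta,\eta]$. From now on, expectations include the prior. Bessel's inequality gives
$$E\|\tilde f-f_\theta\|^2\ge cU^2\sum_lE(\tilde\theta_l-\theta_l)^2. \tag{16}$$

*An information inequality.* We adapt the van Trees argument (Gill and Levit, 1995). Fix $l$ and put
$$\Sigma=\frac{q'}q(\theta_l)+\sum_j\frac{g_l}{f_\theta}(k_j).$$
Integration by parts in $\theta_l$ gives $E[(\tilde\theta_l-\theta_l)\Sigma]=1$. For $a=a_l$ and $\rho>0$, define
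$$N=\rho^{-1/2}\int a\,dB-(1-\rho)^{-1/2}\sum_j\int a\,dV_j .$$
We also allow $a=0$, in which case $N$ and $\|a\|^2/\rho$ are read as zero.

The centered Gaussian variable $N$ is uncorrelated with every $W_j$. It is therefore independent of $(\theta,\hat k_1,\dots,\hat k_n)$, and
$$E[(\tilde\theta_l-\theta_l)(\Sigma+N)]=1.$$
In this identity we may replace $\Sigma+N$ by its conditional mean given $(\theta,B,\hat k_1,\dots,\hat k_n)$. The series are independent given $(\theta,B)$, so that mean is
$$\frac{q'}q(\theta_l)+\rho^{-1/2}\int a\,dB+\sum_jE[\tilde S_j\mid\theta,B,\hat k_j],\qquad \tilde S_j=\frac{g_l}{f_\theta}(k_j)-\frac{\int a\,dV_j}{\sqrt{1-\rho}} .$$
Given $(\theta,B)$, the terms of the sum are independent and centered. Cauchy–Schwarz now yields
$$\frac1{E(\tilde\theta_l-\theta_l)^2}\le\frac{\pi^2}{\eta^2}+\frac{\|a\|^2}\rho+nE\big(E[\tilde S_1\mid\theta,B,\hat k_1]\big)^2. \tag{17}$$

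*The last term of (17).* Let $S=(g_l/f_\theta)(k_1)-\int a\,dW_1$. Then $E(\tilde S_1-S)^2=\rho\|a\|^2/(1-\rho)$. By Lemma 3, Lemma 2 applies conditionally on $\theta$, with $C_0$ independent of $U$, $l$ and $\theta$. Hence
$$E\big(E[\tilde S_1\mid\theta,B,\hat k_1]\big)^2\le C\rho+2E\int\frac{\{g_l*f_\xi-\mathcal L(f_\theta,a)\}^2}{p_\theta}.$$

If $a=0$, the integral is at most $C/U$, by Lemma 3(c,d).

If $a=a_l$, Lemma 3(c) reduces the expression in braces to $-\sum_m\theta_m\mathcal L(g_m,a_l)$. Bound $p_\theta$ below by $cf_0$. The $\theta_m$ are independent and centered, so Lemma 3(d) bounds the expected integral by $Cd\eta^2/U\le C\eta^2$.

Combining the two cases, (17) becomes
$$\frac1{E(\tilde\theta_l-\theta_l)^2}\le C\Big(U^{2s+3}+\min\Big\{\frac nU+n\rho,\ \frac1\rho+n\rho+n\eta^2\Big\}\Big). \tag{18}$$

*Choice of $U$.* First take $U=n^{1/(2s+4)}$. Since $\rho\le1/U$, the first entry of the minimum is at most $2U^{2s+3}$.

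Next, if $\rho>0$, take $U^{2s+3}=1/\rho+n\rho$. This is at least $2\sqrt n$, so $U$ is large. Also $\eta^2\le\rho$, so the second entry is at most $2U^{2s+3}$.

For either choice, (16) and (18) give a Bayes risk of at least $cU^2d\,U^{-2s-3}\ge c'U^{-2s}$. The two choices give the two terms of (7). ∎

**Proof of Corollary 1.** Both upper bounds follow from (6), with the bandwidth used for Theorem 2(i) evaluated at the largest permitted correlation. For necessity in (a), apply Theorem 2 at $\rho=\min(\rho_n,n^{-1/2})$. For the lower bound in (b), the equicorrelation matrix with parameter $\rho\le n^{-1/2}$ belongs to the class. ∎

**Proof of Theorem 3.**

*Wedge estimates.* Put $\nu=1+\gamma$. Let $Z$ be a driftless planar Brownian motion with unit variances and correlation $\rho$, started at a point $z$ of the positive quadrant. Let $T$ be its exit time from the quadrant, and let $Z^*=\max_{t\le1}|Z_t|$.

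A linear map turns $Z$ into a standard Brownian motion in a wedge of angle $\pi/\nu$. We use three classical facts about the wedge (see Spitzer, 1958):

- $P_z(T>1)\le C|z|^\nu$;
- for $|z|\le1$, the probability that $|Z|$ reaches 2 before $T$ is at most $C|z|^\nu$;
- $H(z)=E_z[H(Z_1);T>1]$, where $H$ equals $r^\nu\sin(\nu\vartheta)$ in the polar coordinates of the wedge.

The first two facts and the strong Markov property give, for each $\lambda>0$,
$$E_z[e^{\lambda Z^*};T>1]\le C_\lambda|z|^\nu e^{\lambda|z|}. \tag{19}$$
For $|z|>1$ this bound is immediate.

For an interval $J=[x,x']$, define
$$Z_t^+=\big(\max_JX_j-X_j(x'+t)\big)_{j=1,2},\qquad Z_t^-=\big(\max_JX_j-X_j(x-t)\big)_{j=1,2}.$$
Up to a null set, both estimated dates lie in $J$ exactly when $Z^+$ and $Z^-$ never leave the quadrant.

Given $k_1,k_2$ and the increments on $J$, these two processes are independent Brownian motions with correlation $\rho$. Each coordinate has drift $-1/2$ until its true break is passed, and $+1/2$ afterwards. On $[0,1]$, the Girsanov density relative to the driftless motion therefore lies between $e^{-C(1+Z^*)}$ and $e^{C(1+Z^*)}$.

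*Upper bound in (8).* By (19), each process survives to time 1 with probability at most $C|Z_0^\pm|^\nu e^{C|Z_0^\pm|}$.

Suppose that $k_1$ is at distance $1+\Delta$ from $J$, with $\Delta>0$. The process on that side must survive a further time $\Delta$ while its first coordinate has drift $-1/2$. Chernoff's bound gives an extra factor of at most $e^{Z^*/2-\Delta/8}$, and (19) absorbs $e^{Z^*/2}$.

The starting points are bounded by the oscillations of $X_1,X_2$ on $J$. Averaging over them gives, for $|J|\le2$,
$$P(\hat k_1,\hat k_2\in J\mid k_1,k_2)\le C|J|^\nu e^{-\operatorname{dist}(k_1,J)/8}.$$
Summing over $J=[i\epsilon,(i+2)\epsilon]$, $i\in\mathbb Z$, gives the upper bound $C\epsilon^{\nu-1}$.

*Lower bound in (8).* Choose $D$ with $P(|k_1|\le D)>0$, and condition on values with $|k_1|,|k_2|\le D$. Let $J\subset[0,1]$ have length $\epsilon$. By scaling and Girsanov's theorem, with probability at least $c$ both $Z_0^\pm$ lie in $[\sqrt\epsilon,2\sqrt\epsilon]^2$. For $z$ in this square, $H(z)\asymp|z|^\nu$.

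Consider the identity $H(z)=E_z[H(Z_1);T>1]$. By (19), the paths with $Z^*>R$ contribute at most $H(z)/4$ if $R$ is a large constant. Among the remaining paths, those ending within distance $r$ of the boundary contribute at most $H(z)/4$ if $r$ is a small constant, because $H$ vanishes on the boundary. Hence
$$P_z\big(T>1,\ Z^*\le R,\ Z_1\in[r,R]^2\big)\ge c|z|^\nu.$$
The Girsanov bound transfers this inequality to $Z^\pm$.

From $[r,R]^2$, either process survives forever with probability at least $c$, since its drift is bounded and equals $(1/2,1/2)$ after time $D+1$. Thus $P(\hat k_1,\hat k_2\in J)\ge c\epsilon^\nu$. Summing over $\lfloor1/\epsilon\rfloor$ nonoverlapping intervals proves (8).

*Variance.* Let $\psi(u)=Ee^{iu(\hat k_1-\hat k_2)}$, which is nonnegative by (10). With $\operatorname{sinc}x=\sin x/x$, we have for $U\ge1$
$$\int(1-|u|/U)_+\psi(u)du=U\,E\operatorname{sinc}^2\{U(\hat k_1-\hat k_2)/2\}\asymp U^{1-\gamma}.$$
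The lower bound uses (8) at $\epsilon=1/U$. The upper bound uses (8) on dyadic shells.

It follows that $\int_{-U}^U\psi\asymp U^{1-\gamma}$. Because $\gamma<1$, the integral over $c_1U\le|u|\le U$ has the same order if $c_1$ is small enough. The covariance in (10) is $\psi-|\varphi_p|^2\ge0$, and $|\varphi_p|^2$ is integrable. Both estimates therefore hold for the covariance when $U$ is large.

Insert them in (11). Use $U=1/h$ for the upper bound. For the lower bound use $U=c/h$, where $\varphi_K\ge1/2$ on $[-c,c]$. The off-diagonal terms are then of order $h^{-3}h^{\gamma-1}$, and the diagonal term is of order $1/(nh^4)$. ∎

## REFERENCES

Bai, J. (1997) Estimation of a Change Point in Multiple Regression Models, *Review of Economics and Statistics*, 79, 551-563.

Benhaddou, R., R. Kulik, M. Pensky, and T. Sapatinas (2014) Multichannel deconvolution with long-range dependence: A minimax study, *Journal of Statistical Planning and Inference*, 148, 1-19.

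Bhattacharjee, M., M. Banerjee, and G. Michailidis (2019) Change Point Estimation in Panel Data with Temporal and Cross-sectional Dependence, arXiv:1904.11101.

Brascamp, H. and E. Lieb (1976) On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *Journal of Functional Analysis*, 22, 366-389.

Carrasco, M. and H. Peltier (2024) Nonparametric Estimation of the Density of a Change-Point, Cahier de recherche, Université de Montréal.

Cator, E. (2012) Local maxima of two dependent Brownian Motions never coincide, arXiv:1207.2653.

Denisov, I. (1984) A random walk and a Wiener process near a maximum, *Theory of Probability and Its Applications*, 28, 821-824.

Eldan, R. (2013) Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geometric and Functional Analysis*, 23, 532-569.

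Fan, J. (1991) On the optimal rates of convergence for nonparametric deconvolution problems, *Annals of Statistics*, 19, 1257-1272.

Fan, J. (1993) Adaptively local one-dimensional subproblems with application to a deconvolution problem, *Annals of Statistics*, 21, 600-610.

Fujisaki, M., G. Kallianpur, and H. Kunita (1972) Stochastic differential equations for the non linear filtering problem, *Osaka Journal of Mathematics*, 9, 19-40.

Gill, R. and B. Levit (1995) Applications of the van Trees inequality: a Bayesian Cramér-Rao bound, *Bernoulli*, 1, 59-79.

Klartag, B. and O. Ordentlich (2025) The strong data processing inequality under the heat flow, *IEEE Transactions on Information Theory*, 71.

Kulik, R. (2008) Nonparametric deconvolution problem for dependent sequences, *Electronic Journal of Statistics*, 2, 722-740.

Masry, E. (1991) Multivariate Probability Density Deconvolution for Stationary Random Processes, *IEEE Transactions on Information Theory*, 37, 1105-1115.

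Oka, T. and P. Perron (2018) Testing for Common Breaks in a Multiple Equations System, *Journal of Econometrics*, 204, 66-85.

Picard, D. (1985) Testing and estimating change-points in time series, *Advances in Applied Probability*, 17, 841-867.

Spitzer, F. (1958) Some theorems concerning 2-dimensional Brownian motion, *Transactions of the American Mathematical Society*, 87, 187-197.

Stefanski, L. and R. Carroll (1990) Deconvoluting Kernel Density Estimators, *Statistics*, 21, 169-184.

Yao, Y. (1987) Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables, *Annals of Statistics*, 15, 1321-1328.
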